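# Dynamic programming after learning: The tolerable estimation error and the optimal learning time

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies a seller who has finitely many prices, estimates the purchase probabilities during a learning period, and then follows the dynamic program of Avramidis (2013). This program treats the estimates as exact and keeps updating the arrival rate. We ask how wrong the estimates may be. We work with the continuous-time program, continuous price review, and fixed generic demand parameters under which at least two prices are useful. Loss is the expected revenue lost against full information, maximized over the initial inventory.

We first locate the program's price-switching curves, with an explicit error bound. This yields a region of purchase probabilities, described by logarithmic means and independent of the horizon $T$, inside which the loss is bounded. At almost every point outside it, the loss is of order $T$. We deduce that the best deterministic learning time is asymptotic to $(\log T)/I^*$, and that the smallest loss is asymptotic to $(\Delta/I^*)\log T$. Here $\Delta$ is explicit, and $I^*$ is the minimum of an explicit function outside the region. A static linear-programming plan based on the same estimator loses at least order $T^{2/3}$, for every learning time that tends to infinity.

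**Keywords:** Revenue Management; Dynamic Programming; Misspecification; Mixed Poisson Process; Large Deviations; Logarithmic Mean.

## 1 Introduction

A seller with a fixed inventory, a horizon $T$, and unknown demand can first test each price and then act on the estimates. For a finite price set, Besbes and Zeevi (2012) learn for a time of order $T^{2/3}$ and then follow a linear program (LP). Avramidis (2013) keeps this learning time, estimates the arrival rate and the purchase probabilities separately, and replaces the LP by a dynamic program (DP) whose state includes the arrival count. The DP does markedly better in his experiments. He suggests that its reactive nature is an advantage once the estimates are reasonably accurate. This paper determines what accuracy is required, and hence how long a seller who uses the DP should learn.

The closest guarantee we know for a pricing DP with estimated probabilities is that of Avramidis and den Boer (2021). Over $n$ repeated seasons, their learning time and regret are of order $(n^2\log n)^{1/3}$, uniformly in the demand parameters.

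A second line of work designs special policies with small loss. Under known demand, loss bounded uniformly in the inventory is achieved by Arlotto and Gurvich (2019) for the multisecretary problem, and by Vera, Banerjee and Gurvich (2021) for finite price sets. Banerjee, Erera and Toriello (2024), following Hodge (2008), study acceptance thresholds that are linear in time. They show that any slopes interlacing the demand rates give bounded loss, and note that the rates therefore need not be known exactly. We use their interlacing idea. They leave the location of the DP's own thresholds as a conjecture, even for known rates.

Under unknown demand, logarithmic regret is attained by the bandit algorithms of Flajolet and Jaillet (2015), Li, Sun and Ye (2021), and Kumar and Kleinberg (2022). These allow several resources, but their bounds depend on nondegeneracy of the LP. None of these works determines which errors a DP can tolerate.

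In the first part of the paper we locate the thresholds of the DP that learns the arrival rate (Proposition 1). Let $r<r'$ be the assumed purchase probabilities at two adjacent useful prices, and let

$$L(r,r')=\frac{r'-r}{\log(r'/r)}$$

be their logarithmic mean. In large problems, the DP switches between these prices when the inventory per expected remaining customer crosses a curve that rises from $rr'/L(r,r')$ to $L(r,r')$ during the season.

In the second part we fix generic true parameters, with at least two useful prices, and run the DP with wrong probabilities. Apart from a null set of inputs, its loss is bounded over all horizons and inventories exactly when it identifies the useful prices and its curves interlace the true probabilities (Proposition 2). The estimates therefore need only fall in a fixed region. This gives a logarithmic learning time and loss, with exact leading constants (Proposition 3). The guarantee is uniform over all inventories, including those at which the LP is degenerate.

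Two restrictions apply throughout. We take the DP's time step to zero and review the price continuously, whereas the original experiments use a positive step and twenty control times. Also, our constants depend on the demand parameters, so there is no conflict with rules designed for the worst demand function.

Section 2 analyzes the DP. Section 3 treats wrong probabilities, the learning time, and the comparison with the LP. Section 4 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2 Pricing Problem

There are $C$ units, a horizon $T$, no salvage value, and prices $p_1>\dots>p_k>0$, with $k\ge2$. Arrivals and sales are observed. We write $A_t$ for the arrival count and $Z_t$ for the inventory at time $t$. The seller plans with a vector $y\in[0,1]^k$ of purchase probabilities, which need not be correct. Topological terms are relative to $[0,1]^k$.

### 2.1 Efficient Prices

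Define

$$R_y(v)=\max_i y_i(p_i-v),\qquad 0\le v\le p_1 .$$

This function is convex, nonincreasing and 1-Lipschitz, and $R_y(p_1)=0$. An index, or its price, is *efficient* if it is the only maximizer at some $v\in[0,p_1)$. The vector $y$ is *regular* if $y_1>0$ and every index that is a maximizer at some $v\in[0,p_1)$ is efficient.

For regular $y$, list the efficient prices as $p_1=p_{(1)}>\dots>p_{(m)}$. Their probabilities satisfy $y_{(1)}<\dots<y_{(m)}$. There are breakpoints

$$p_1=b_0>b_1>\dots>b_m=0$$

such that $p_{(j)}$ is a maximizer exactly on $[b_j,b_{j-1}]$.

The regular vectors form an open set, on which the efficient set is locally constant and the breakpoints are continuous. Indeed, index 1 is the only maximizer on $[p_2,p_1)$, and the remaining conditions are strict inequalities on the compact interval $[0,p_2]$. The irregular vectors form a null set, since a positive irregular vector has two equal products $y_ip_i$ or three collinear points $(p_i,1/y_i)$.

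### 2.2 The Dynamic Program

The planning model has arrival intensity $g(t,a)=a/t$, the maximum-likelihood estimate after $a$ arrivals by time $t$. Equivalently, future arrivals are mixed Poisson, with a gamma mixing law of shape $a$ and rate $t$. The continuous-time form of Algorithm 1 of Avramidis (2013) is

$$-\partial_tJ(t,a,z)=g(t,a)\big[R_y(D(t,a+1,z))+J(t,a+1,z)-J(t,a,z)\big],\qquad z\ge1. \tag{1}$$

Here $J$ is the value function, which vanishes at $t=T$ and at $z=0$, and

$$D(t,a,z)=J(t,a,z)-J(t,a,z-1).$$

We put $D=p_1$ for $z\le0$. The *DP policy for $y$* posts, in state $(t,a,z)$, a maximizer of $y_i(p_i-D(t,a+1,z))$. Ties go to the highest price.

Let $\mathbb P_r$ be the law, from the current state, under which arrivals have intensity $g$ and each buys with probability $r$. Under this law the inventory may become negative.

**Lemma 1** *Let $y$ be regular, and let $g$ be either $a/t$ or a positive constant.*

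*(a) $D$ is nonincreasing in $z$, and $0\le D<p_1$ for $z\ge1$. In particular, only efficient prices are posted.*

*(b) Under $\mathbb P_{y_{(j)}}$, the process $D(t,A_t,Z_t)\vee b_j$ is a submartingale and $D(t,A_t,Z_t)\wedge b_{j-1}$ is a supermartingale. Consequently,*

$$D-b_j\le p_1\mathbb P_{y_{(j)}}(Z_T\le0),\qquad b_{j-1}-D\le p_1\mathbb P_{y_{(j)}}(Z_T\ge1). \tag{2}$$

*Proof.* Proof of (a). This is the usual value-iteration argument. The function $\Psi(d,d')=d+R_y(d)-R_y(d')$ is nondecreasing in both arguments, and $\Psi(d,d)=d$. Let $D^l$ be the marginal value when only the next $l$ customers can be served, and let $t'$ be the next arrival time. For $z\ge1$,

$$D^{l+1}(t,a,z)=\mathbb E\big[1_{t'<T}\,\Psi\big(D^l(t',a+1,z),D^l(t',a+1,z-1)\big)\big].$$

Induction gives monotonicity in $z$, and $0\le D^l\le p_1\mathbb P(t'<T)$ for $z\ge1$. The number of arrivals is finite, so $D^l\to D$.

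Proof of (b). Put $d=D(t,a+1,z)$ and $d'=D(t,a+1,z-1)\ge d$. Differencing (1) gives

$$-\partial_tD(t,a,z)=g(t,a)\,[\Psi(d,d')-D(t,a,z)]. \tag{3}$$

Let $r=y_{(j)}$ and $U=D\vee b_j$. Since $|R_y'|\le r$ on $[b_j,p_1]$,

$$\Psi(d,d')\le\Psi(d\vee b_j,d'\vee b_j)\le(1-r)(d\vee b_j)+r(d'\vee b_j).$$

Thus $U$ has nonnegative drift under $\mathbb P_r$ where $D>b_j$. Where $D\le b_j$, we have $\partial_tU=0$ almost everywhere, and jumps cannot decrease $U$. Since $U$ is bounded, it is a submartingale.

The supermartingale claim follows by reversing the inequalities and using $|R_y'|\ge r$ on $[0,b_{j-1}]$. Finally, $D(T,a,z)=p_11_{z\le0}$, which gives (2). $\Box$

### 2.3 Switching Curves

For $0\le u\le1$ and $j<m$, define

$$\xi_j^y(u)=\int_{y_{(j)}}^{y_{(j+1)}}\frac{d\omega}{u+(1-u)\omega}\bigg/\int_{y_{(j)}}^{y_{(j+1)}}\frac{d\omega}{\omega\,[u+(1-u)\omega]}. \tag{4}$$

This is a weighted mean of $\omega$, so it lies strictly between $y_{(j)}$ and $y_{(j+1)}$. Increasing $u$ multiplies the weight by a strictly increasing function of $\omega$, so $\xi_j^y$ is strictly increasing. Its endpoints are

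$$\xi_j^y(0)=\frac{y_{(j)}y_{(j+1)}}{L(y_{(j)},y_{(j+1)})},\qquad \xi_j^y(1)=L(y_{(j)},y_{(j+1)}). \tag{5}$$

For a state with $0<t<T$, $a>0$ and $z\ge1$, put

$$x=\frac{zt}{a(T-t)},\qquad N=\frac{a(T-t)}{T}. \tag{6}$$

The ratio $x$ is the inventory per expected remaining customer. The number $N$ is within a factor two of the smaller of the past and the expected future arrival counts.

**Proposition 1** *For every compact set of regular vectors there is a constant $K$, independent of $T$ and of the state, such that the following holds for each $y$ in the set and each $j<m$. With $\varepsilon=K(N^{-1/2}+N^{-1})$:*

*(a) if $x\ge\xi_j^y(t/T)+\varepsilon$, then $D(t,a,z)<b_j$;*

*(b) if $x\le\xi_j^y(t/T)-\varepsilon$, then $D(t,a,z)>b_j$.*

For $x$ well inside $(y_{(j)},y_{(j+1)})$, the bounds (2) already make $D-b_j$ exponentially small. The posted price depends on the sign of this small difference. We determine it by an exponential change of measure and a stopping argument.

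*Proof.* Write the given state as $(t_0,a_0,z_0)$, and put

$$s_0=T-t_0,\qquad h=T/t_0,\qquad \xi=\xi_j^y(t_0/T),\qquad z^*=\xi a_0s_0/t_0.$$

The positive constants $c_1,c_2$ below depend only on the prices and the compact set. The number $\gamma=\min_l(b_{l-1}-b_l)$ is bounded away from zero on that set.

*Step 1: two generating functions.* In case (a), take

$$r=y_{(j+1)},\qquad r'=y_{(j)},\qquad V=(D\vee b_{j+1})-b_j.$$

In case (b), take

$$r=y_{(j)},\qquad r'=y_{(j+1)},\qquad V=b_j-(D\wedge b_{j-1}).$$

In both cases $V$ is a bounded $\mathbb P_r$-submartingale, and we must show $V_{t_0}<0$. Define

$$w=\frac{\xi(t_0+rs_0)}{r(t_0+\xi s_0)},\qquad \rho(t)=t+r(1-w)(T-t),\qquad H_t=w^{-Z_t}\Big(\frac{t}{\rho(t)}\Big)^{A_t}.$$

Define $w',\rho',H'$ in the same way from $r'$. We have

$$\rho(t_0)=\frac{t_0(t_0+rs_0)}{t_0+\xi s_0}=\frac{t_0rw}{\xi}, \tag{7}$$

so the affine function $\rho$ is positive on $[t_0,T]$. The gamma mixture gives $H_t=\mathbb E_r[w^{-Z_T}\mid\mathcal F_t]$, where $\mathcal F_t$ is the history. The same holds for $H'$ under $\mathbb P_{r'}$.

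The number $w$ lies between $1$ and $\xi/r$, and

$$w-1=\frac{(\xi-r)t_0}{r(t_0+\xi s_0)}.$$

It follows that

$$c_1/h\le|\log w|,\ |\log w'|\le c_2/h. \tag{8}$$

Moreover, $w'>1$ in case (a) and $w'<1$ in case (b). By (2) and Markov's inequality, in both cases,

$$V_t\le p_1H'_t. \tag{9}$$

*Step 2: change of measure.* Let $d\widetilde{\mathbb P}=(H_T/H_{t_0})\,d\mathbb P_r$. Given $\mathcal F_t$, the remaining demand $Z_t-Z_T$ has, under $\widetilde{\mathbb P}$, the generating function

$$\omega\mapsto\Big(\frac{\rho(t)}{\rho(t)+rw(T-t)(1-\omega)}\Big)^{A_t}.$$

Therefore

$$X_t:=\widetilde{\mathbb E}[Z_T\mid\mathcal F_t]=Z_t-\frac{rwA_t}{\varrho(t)},\qquad \varrho(t):=\frac{\rho(t)}{T-t}=\frac{t}{T-t}+r(1-w),$$

with $X_T=Z_T$. By (7),

$$X_{t_0}=z_0-z^*=(x-\xi)Nh,\qquad \widetilde{\mathrm{Var}}(X_T)=z^*(1+z^*/a_0)\le Nh^2. \tag{10}$$

Since $\varrho$ increases, the jumps of $X$ have size at most $1+rw/\varrho(t_0)=1+\xi s_0/t_0\le h$.

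*Step 3: comparison of $H'$ with $H$.* Put $d=r'(1-w')-r(1-w)$, so that $\rho'(t)/(T-t)=\varrho(t)+d$. Substitution gives, for $t<T$,

$$\log\frac{H'_t}{H_t}=X_t\log\frac{w}{w'}+\frac{A_t}{\varrho(t)}\Phi(t),\qquad \Phi(t)=\varrho(t)\log\frac{\varrho(t)}{\varrho(t)+d}-rw\log\frac{w'}{w}.$$

The derivative of $\Phi$ with respect to $\varrho$ is $\log\chi+1-\chi\le0$, where $\chi=\varrho/(\varrho+d)$. Thus $\Phi$ is nonincreasing in $t$. By (7) and (4),

$$\Phi(t_0)=rwt_0\left[\frac1\xi\int_{r'}^{r}\frac{d\omega}{t_0+s_0\omega}-\int_{r'}^{r}\frac{d\omega}{\omega(t_0+s_0\omega)}\right]=0.$$

Hence, whatever the arrival count,

$$H'_t/H_t\le(w/w')^{X_t},\qquad t_0\le t<T. \tag{11}$$

*Step 4: stopping.* Let $\sigma$ be the first time before $T$ at which $|X_t-X_{t_0}|\ge2h\sqrt N$, and let $\sigma=T$ if there is none. Doob's maximal inequality and (10) give $\widetilde{\mathbb P}(\sigma=T)\ge3/4$. The bound on the jumps gives

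$$|X_\sigma-X_{t_0}|\le B:=h(1+2\sqrt N).$$

By hypothesis, $|X_{t_0}|\ge Kh(1+\sqrt N)$. Take $K>2$. On $\{\sigma=T\}$, the final inventory $Z_T$ then has the sign of $X_{t_0}$, so $V_T\le-\gamma$.

Put $\beta=|\log w|+|\log w'|$. Apply optional stopping, using (9) and (11) on $\{\sigma<T\}$, and $H_T=w^{-X_T}$ on $\{\sigma=T\}$. This yields

$$\frac{V_{t_0}}{H_{t_0}}\le\widetilde{\mathbb E}\Big[\frac{V_\sigma}{H_\sigma}\Big]\le w^{X_{t_0}}\Big[p_1(w')^{-X_{t_0}}e^{\beta B}-\tfrac34\gamma e^{-\beta B}\Big].$$

By (8), $\beta B\le4c_2(1+\sqrt N)$. Also, $X_{t_0}$ and $\log w'$ have the same sign, so $X_{t_0}\log w'\ge c_1K(1+\sqrt N)$. The bracket is negative for sufficiently large $K$. $\Box$

### 2.4 Interpretation

Under $\mathbb P_r$, the probability that the remaining demand is exactly $z$ is proportional, as a function of $r$, to $r^z/(t+r(T-t))^{a+z}$. Its values at $y_{(j)}$ and $y_{(j+1)}$ agree precisely when $x=\xi_j^y(t/T)$. So, outside the error band, the DP chooses between adjacent efficient prices by maximizing the likelihood of selling out exactly. The price levels affect the curves only through the efficient set.

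Proposition 1 also covers gamma priors. A prior with mean $\bar\lambda$ and squared coefficient of variation $\theta/(\bar\lambda T_0)$, over a season of length $T_0$, corresponds to $t=T_0/\theta$, $a=\bar\lambda t$ and $T=t+T_0$. Then $t/T=1/(1+\theta)$.

Fix $0<\theta<\theta'$. Let $T_0\to\infty$ with $C/(\bar\lambda T_0)$ tending to a point strictly between $\xi_j^y(1/(1+\theta'))$ and $\xi_j^y(1/(1+\theta))$. The optimal opening price is eventually $p_{(j)}$ under $\theta$, and $p_{(j+1)}$ under $\theta'$. With a finite price set, greater uncertainty can therefore *lower* the price. Avramidis (2013, Section 2.2.4) observed the opposite direction numerically, with a continuum of prices.

## 3 Learning and Exploitation

We now distinguish the planning model from the true one.

**Assumption 1** *Arrivals form a Poisson process of rate $\lambda>0$. A customer offered $p_i$ buys with probability $q_i$, independently of the arrival process and of other customers. The vector $q\in(0,1)^k$ is regular and has $m\ge2$ efficient prices.*

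The parameters $\lambda,p,q$ are fixed from here on. Let $J^*(t,z)$, $D^*(t,z)$ and $b_j^*$ refer to the full-information program, in which $g=\lambda$ and $y=q$. Define

$$\delta_i(v)=R_q(v)-q_i(p_i-v).$$

Each $\delta_i$ is convex and 1-Lipschitz, with values in $[0,p_1]$. For a policy that posts index $i_t$, put

$$G_t=\lambda\,\delta_{i_t}(D^*(t,Z_t))\,1_{Z_t\ge1}.$$

Dynkin's formula for $J^*$ gives the standard identity

$$J^*(\tau,Z_\tau)-\mathbb E[\text{revenue after }\tau\mid\mathcal F_\tau]=\mathbb E\Big[\int_\tau^TG_t\,dt\,\Big|\,\mathcal F_\tau\Big]. \tag{12}$$

At $\tau=0$ this is the policy's *loss*. We measure it in revenue, without dividing by $J^*$.

### 3.1 Exploitation with Wrong Probabilities

The *tolerance region* $\mathcal T$ consists of the regular vectors $y$ that have the same efficient prices as $q$ and satisfy

$$q_{(j)}<\frac{y_{(j)}y_{(j+1)}}{L(y_{(j)},y_{(j+1)})},\qquad L(y_{(j)},y_{(j+1)})<q_{(j+1)},\qquad j=1,\dots,m-1. \tag{13}$$

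Let $\mathcal B$ consist of the regular vectors that either have a different efficient set, or have the same set and strictly reverse an inequality in (13). Both sets are open, $q\in\mathcal T$, and the complement of $\mathcal T\cup\mathcal B$ is null.

**Proposition 2** *Let Assumption 1 hold. Suppose the seller uses any policy until a deterministic time $\tau\in[0,T)$, selects $y$ from the history, and then follows the DP policy for $y$.*

*(a) For every compact $\mathcal K\subset\mathcal T$ there is a constant $M$ such that, for all $T$, $C$ and $\tau$,*

$$\mathbb E\Big[1_{y\in\mathcal K}\int_\tau^TG_t\,dt\Big]\le M.$$

*(b) Every $y^0\in\mathcal B$ has a neighborhood $\mathcal U$ and constants $x_0,c>0$ with the following property. If $C=\lfloor\lambda x_0T\rfloor$, $T\ge1/c$ and $\tau\le cT$, then*

$$\mathbb E\Big[\int_\tau^TG_t\,dt\,\Big|\,\mathcal F_\tau\Big]\ge cT\quad\text{on }\{y\in\mathcal U,\ A_\tau\le2\lambda\tau\}.$$

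*In particular, the loss of the DP policy for a fixed $y$, maximized over $C$, is bounded in $T$ if $y\in\mathcal T$ and is of order $T$ if $y\in\mathcal B$.*

*Proof.* Throughout, $x$ and $N$ are evaluated at $(t,A_t+1,Z_t)$.

Proof of (a). By (5) and compactness, there is $\eta>0$ such that

$$q_{(j)}+3\eta\le\xi_j^y(u)\le q_{(j+1)}-3\eta$$

for all $y\in\mathcal K$, $j<m$ and $u\in[0,1]$. Let $E_t$ be the event $|(A_t+1)/(\lambda t)-1|\le\eta$. Poisson tail bounds give $\int_0^\infty\mathbb P(E_t^c)\,dt<\infty$.

On $E_t$ we have $N\ge(1-\eta)\lambda\min(t,T-t)/2$. So the error $\varepsilon$ of Proposition 1 is at most $\eta$ once $\min(t,T-t)$ exceeds a constant $M_0$.

Consider such a time, on $E_t\cap\{y\in\mathcal K,\ Z_t\ge1\}$, and let $p_{(j)}$ be the posted price. Proposition 1 gives $q_{(j-1)}+2\eta<x<q_{(j+1)}-2\eta$. Here and below, terms with index $0$ or $m+1$ are omitted. With $s=T-t$, it follows that

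$$q_{(j-1)}+\eta\le\frac{Z_t}{\lambda s}\le q_{(j+1)}-\eta. \tag{14}$$

The function $\delta_i$ of the posted price vanishes on $[b_j^*,b_{j-1}^*]$ and is 1-Lipschitz. Apply (2) to the full-information program. At $Z_t=z$ this gives

$$G_t\le\lambda p_1\Big[\mathbb P\big(\mathrm{Poisson}(\lambda q_{(j-1)}s)\ge z\big)+\mathbb P\big(\mathrm{Poisson}(\lambda q_{(j+1)}s)<z\big)\Big].$$

By (14), the right side is at most $2\lambda p_1e^{-c's}$ for a constant $c'>0$. In all other cases use $G_t\le\lambda p_1$. Integration proves (a), with

$$M=\lambda p_1\Big[2M_0+2/c'+\int_0^\infty\mathbb P(E_t^c)\,dt\Big].$$

Proof of (b). Take $\mathcal U$ compact and small enough that its members are regular and share the efficient set of $y^0$. Condition on $\mathcal F_\tau$.

The arrivals and the sales after $\tau$, each minus its compensator, are martingales with variance at most $\lambda T$. For fixed $\theta>0$ and large $T$, the event $E$ that both stay within $\theta T$ of zero has probability at least $1/2$. We will take $c\le\theta$, so that on $E$,

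$$A_t+1=\lambda t+O(\theta T),\qquad \tau\le t\le T. \tag{15}$$

*Case 1: some index $i$ is efficient for $y^0$ but not for $q$.* Regularity of $q$, together with $\delta_i(p_1)>0$, gives $\min_v\delta_i(v)>0$. Take $x_0=y_i^0$. This point is strictly separated from the ranges of the switching curves of $y^0$. After shrinking $\mathcal U$, Proposition 1 shows that $p_i$ is posted whenever $x$ is near $x_0$ and $N$ is large.

Since $C-A_t\le Z_t\le C$, (15) gives $x=x_0+O(u_1+\theta/u_1)$ for $t\in[u_1T,2u_1T]$. Choose $u_1$ small, and then $\theta$ much smaller. On $E$, stock is positive and $p_i$ is posted throughout this interval. The conditional loss is therefore of order $T$.

*Case 2: every index efficient for $y^0$ is efficient for $q$.* We claim there are an index $i$ efficient for $q$, and $0<u_1<u_2<1$, with the following property for all $y$ in a small enough $\mathcal U$. The price $p_i$ is not posted when $t/T\in[u_1,u_2]$, $x$ is near $q_i$, and $N$ is large. There are three possibilities.

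- If the efficient sets differ, take an index that $y^0$ omits. It is never posted.
- If they agree and $\xi_j^{y^0}(0)<q_{(j)}$, take $p_i=p_{(j)}$ and an interval near $0$. Then Proposition 1(a) applies.
- If they agree and $\xi_j^{y^0}(1)>q_{(j+1)}$, take $p_i=p_{(j+1)}$ and an interval near $1$. Then Proposition 1(b) applies.

Take $x_0=q_i$. Let $W$ be the time in $[\tau,T]$ spent at other prices or out of stock. If $E$ holds and $W<\theta T$, then

$$Z_t=\lambda q_i(T-t)+O(\theta T),\qquad \tau\le t\le T.$$

For small $\theta$, this and (15) keep $x$ near $q_i$ throughout $[u_1T,u_2T]$. That forces $W\ge(u_2-u_1)T$, a contradiction. Hence $\mathbb EW\ge\theta T/2$.

Choose $v\in[0,p_1)$ at which $i$ is the only maximizer for $q$, and put

$$\kappa=\min\{R_q(v),\ \min_{l\ne i}\delta_l(v)\}>0.$$

Split the revenue of each sale at $p_l$ into $v$ and $p_l-v$. The expected revenue after $\tau$ is then at most

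$$vC+\lambda R_q(v)T-\lambda\kappa\,\mathbb EW\le\lambda q_ip_iT-\lambda\kappa\theta T/2.$$

Posting $p_i$ throughout shows that $J^*(\tau,Z_\tau)\ge\lambda q_ip_iT-O(\tau+\sqrt T)$. Now (12) proves the claim for small enough $c$. $\Box$

**Illustration.** The three-price linear example of Avramidis (2013) has $p=(25/3,5,5/3)$ and $q=(1/6,1/2,5/6)$. The first two prices are efficient. The vector $(\alpha/6,\alpha/2,5/6)$ belongs to $\mathcal T$ whenever

$$0.607\approx\frac{2}{3\log3}<\alpha<\frac{3\log3}{2}\approx1.648.$$

Both relevant probabilities can thus be 39% too low, or both 64% too high, and the loss remains bounded over all horizons and inventories.

### 3.2 Estimation Error

Learning Method A of Avramidis (2013) posts each price for a time $\tau/k$. With $A^{(i)}$ arrivals and $S^{(i)}$ purchases at $p_i$, it sets $\hat q_i=S^{(i)}/A^{(i)}$, where $0/0=0$. The estimate is irrelevant if stock runs out during learning. We may therefore define $S^{(i)}$ by unconstrained demand.

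Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. Define

$$I(y)=\frac\lambda k\sum_{i=1}^k\Big(1-e^{-\mathrm{kl}(y_i,q_i)}\Big),\qquad I^*=\min_{y\in[0,1]^k\setminus\mathcal T}I(y). \tag{16}$$

The function $I$ is continuous and vanishes only at $q$, so $I^*>0$. The proofs of the next two lemmas are in the Appendix.

**Lemma 2** *For every $\alpha>0$, every $y\in[0,1]^k$, and every neighborhood $\mathcal U$ of $y$, as $\tau\to\infty$,*

$$\mathbb P(I(\hat q)>\alpha)\le e^{-\alpha\tau+o(\tau)},\qquad \mathbb P(\hat q\in\mathcal U,\ A_\tau\le2\lambda\tau)\ge e^{-I(y)\tau-o(\tau)}.$$

**Lemma 3** *The set $\mathcal B$ is dense in the complement of $\mathcal T$. Hence $I^*=\inf_{\mathcal B}I$.*

### 3.3 The Learning Time

Let $\mathrm{Loss}_T(\tau)$ be the supremum over $C$ of the loss of Method A followed by the DP policy for $\hat q$. Define

$$\Delta=\frac\lambda k\max\Big\{\sum_{i=1}^k\big(\max_lq_lp_l-q_ip_i\big),\ \sum_{i=1}^kq_i(p_1-p_i)\Big\}. \tag{17}$$

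The two sums are $\sum_i\delta_i(0)$ and $\sum_i\delta_i(p_1)$. They measure the cost of testing prices when stock is abundant and when it is scarce. To bound this cost at intermediate inventories we use the following lemma, also proved in the Appendix.

**Lemma 4** *Uniformly in $z$, both $D^*(t,z-1)-D^*(t,z)$ and $|\partial_tD^*(t,z)|$ are $O((T-t)^{-1/4})$.*

**Proposition 3** *Let Assumption 1 hold, and let $T\to\infty$.*

*(a) If $\tau\to\infty$ and $\tau=o(T^{1/4})$, then*

$$\mathrm{Loss}_T(\tau)=(\Delta+o(1))\,\tau+T\,e^{-(I^*+o(1))\tau}. \tag{18}$$

*(b) Over all deterministic learning times,*

$$\inf_{0<\tau<T}\mathrm{Loss}_T(\tau)\sim\frac{\Delta}{I^*}\log T.$$

*Every choice $\tau_T$ whose loss is asymptotic to this infimum satisfies $\tau_T\sim(\log T)/I^*$.*

*Proof.* Proof of (a), upper bound. By Lemma 4, uniformly in $C$ and $t\le\tau$,

$$\mathbb E|D^*(t,Z_t)-D^*(0,C)|=O(\tau T^{-1/4}).$$

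The convex function $\sum_i\delta_i$ is largest at an endpoint of $[0,p_1]$. Therefore

$$\mathbb E\int_0^\tau G_t\,dt\le\frac{\lambda\tau}k\sum_i\delta_i(D^*(0,C))+O(\tau^2T^{-1/4})\le(\Delta+o(1))\tau.$$

For $0<\eta<I^*$, the set $\mathcal K=\{I\le I^*-\eta\}$ is a compact subset of $\mathcal T$. Proposition 2(a) and Lemma 2 give

$$\mathbb E\int_\tau^TG_t\,dt\le M+\lambda p_1T\,e^{-(I^*-\eta)\tau+o(\tau)}.$$

Since $\eta$ is arbitrary, the upper bound follows.

Proof of (a), lower bound. Let $C\to\infty$ with $T$ and $\tau$ fixed. By (2), $D^*(t,Z_t)\to0$. Hence, for every $\tau\in(0,T)$,

$$\mathrm{Loss}_T(\tau)\ge\frac{\lambda\tau}k\sum_i\delta_i(0). \tag{19}$$

Next take $C=\lfloor\lambda q_1T/2\rfloor$. By (2), $D^*=p_1-o(1)$ throughout learning, and a stock-out during learning has vanishing probability. Together with (19), this gives

$$\mathrm{Loss}_T(\tau)\ge(\Delta-o(1))\tau.$$

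By Lemma 3, there are points $y^0\in\mathcal B$ with $I(y^0)$ arbitrarily close to $I^*$. Proposition 2(b) and Lemma 2 then give

$$\mathrm{Loss}_T(\tau)\ge Te^{-(I^*+o(1))\tau}.$$

Averaging the last two bounds, with weights $1-1/\tau$ and $1/\tau$, completes the proof of (18).

Proof of (b). For fixed $\eta>0$, take $\tau=(1+\eta)(\log T)/I^*$. By (18), the loss is asymptotic to $(1+\eta)(\Delta/I^*)\log T$.

Conversely, suppose $\mathrm{Loss}_T(\tau_T)=O(\log T)$. Since $m\ge2$, we have $\delta_1(0)>0$, so (19) gives $\tau_T=O(\log T)$.

With probability $e^{-\lambda\tau}$, nobody arrives during learning. In that event $\hat q=0$, all prices tie, and $p_1$ is posted thereafter. Letting $C\to\infty$ gives

$$\mathrm{Loss}_T(\tau)\ge\lambda\delta_1(0)(T-\tau)e^{-\lambda\tau}.$$

Thus $\tau_T\to\infty$, and (18) applies. Its second term forces $\tau_T\ge(1-o(1))(\log T)/I^*$. Its first term then gives both conclusions. $\Box$

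For $\tau=c\log T$, there is a sharp transition at $c=1/I^*$. Below it the loss is $T^{1-cI^*+o(1)}$, and above it the loss is asymptotic to $c\Delta\log T$.

The constant $I^*$ depends on the unknown parameters. A seller who knows nothing about them can take $\tau=\log T\,\log\log T$, which by (18) loses $(\Delta+o(1))\tau$ under Assumption 1. By (19), a learning time of order $T^{2/3}$ loses at least order $T^{2/3}$.

### 3.4 Comparison with Linear Programming

Method LPA of Avramidis (2013) uses the same learning period. It then solves one LP, with demand rates $\hat\lambda\hat q_i$ where $\hat\lambda=A_\tau/\tau$. The LP allocates the remaining time among the prices so as to maximize revenue, subject to planned sales not exceeding the remaining stock. We take that stock to be $Z_\tau$. The following form of the familiar learning trade-off shows that the gain in Proposition 3 is due to the DP.

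**Proposition 4** *Under Assumption 1, if $T\to\infty$ and $\tau\to\infty$, the loss of LPA, maximized over $C$, is at least of order $T^{2/3}$.*

*Proof.* The bound (19) uses only the learning period, so we may assume $\tau\le T^{2/3}$. Take $C=\lfloor\lambda x_0T\rfloor$ with $q_{(1)}<x_0<q_{(2)}$, and let $v=b_1^*>0$.

Dividing the horizon between the first two efficient prices, so that expected demand is $C$, earns $vC+\lambda R_q(v)T-O(\sqrt T)$. Any policy earns at most $vC+\lambda R_q(v)T-v\,\mathbb EZ_T$. It therefore suffices to bound $\mathbb EZ_T$ from below.

By the central limit theorem, with probability bounded away from zero,

$$0\le\hat\lambda-\lambda\le\tau^{-1/2},\qquad \tau^{-1/2}\le\hat q_i-q_i\le2\tau^{-1/2}\quad\text{for all }i.$$

On this event $Z_\tau>\hat\lambda\hat q_1(T-\tau)$ for large $T$, so the LP uses all the remaining time. Its planned sales are at most $Z_\tau$, and true expected demand falls short of them by at least $\lambda\tau^{-1/2}(T-\tau)$. Hence $\mathbb EZ_T$ is at least of order $T/\sqrt\tau\ge T^{2/3}$. $\Box$

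## 4 Conclusion

With finitely many prices, the continuous-time DP that learns the arrival rate is governed asymptotically by the curves (4). Its loss stays bounded when it has the right efficient prices and these curves interlace the true purchase probabilities. Under Assumption 1, the task of the learning period is therefore to place the estimate in a fixed region. The best learning time is asymptotic to $(\log T)/I^*$, and the resulting loss, at the worst inventory, is asymptotic to $(\Delta/I^*)\log T$.

These are asymptotic statements about this particular method. We do not claim that its constant is the best among all learning policies, or that the formula for $\tau$ is accurate at the sizes $T\le64$ of the original experiments. The effects of a positive time step and of a limited number of price reviews are not covered.

## Appendix

**Proof of Lemma 2.** The pairs $(A^{(i)},S^{(i)})$ are independent, and $A^{(i)}$ is Poisson with mean $\nu=\lambda\tau/k$. For integers $0\le l\le a$, put $\ell=\mathrm{kl}(l/a,q_i)$, with $0/0=0$. The standard bound from the method of types (Dembo and Zeitouni, 1998, Section 2.1.1) is

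$$(a+1)^{-2}e^{-a\ell}\le\mathbb P(\mathrm{Binomial}(a,q_i)=l)\le e^{-a\ell}.$$

Also,

$$\mathbb P(A^{(i)}=a)\,e^{-a\ell}=e^{-\nu(1-e^{-\ell})}\,\mathbb P\big(\mathrm{Poisson}(\nu e^{-\ell})=a\big). \tag{20}$$

Thus each outcome of the counts has probability at most $e^{-\tau I(\hat q)}$. There are polynomially many outcomes with all $A^{(i)}\le\tau^2$, and the others have superexponentially small total probability. This proves the upper bound.

For the lower bound, take at each price $a=\lceil\nu e^{-\mathrm{kl}(y_i,q_i)}\rceil$ and $l=\lfloor ay_i\rfloor$. For large $\tau$, this outcome has $\hat q\in\mathcal U$ and $A_\tau\le\lambda\tau+k\le2\lambda\tau$. By Stirling's formula, the Poisson probability on the right of (20) is $e^{-o(\tau)}$. $\Box$

**Proof of Lemma 3.** Suppose $y\notin\mathcal T$ has an open neighborhood $\mathcal U$ that misses $\mathcal B$. Every regular vector in $\mathcal U$ then has the efficient set of $q$ and satisfies (13) with weak inequalities. By (5) and the monotonicity of the curves, each such vector has first coordinate at least $q_1^2$. Regular vectors are dense, so $y_1>0$.

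Suppose an index $i$ that is not efficient for $q$ is a maximizer for $y$ at some $v<p_1$. Multiplying the other coordinates by $1-\eta$, for small $\eta>0$, makes it the only maximizer there. This is an open condition, so it holds for some regular vector in $\mathcal U$, a contradiction.

Suppose next that an index $i$ efficient for $q$ is not efficient for $y$. Then $i\ne1$. Multiplying $y_i$ by $1-\eta$ puts its line strictly below the maximum of the others on $[0,p_i]$. This is again an open condition, and it prevents $i$ from being efficient, a contradiction.

Hence $y$ is regular and has the efficient set of $q$. Since $y\notin\mathcal T\cup\mathcal B$, equality holds somewhere in (13), say for the pair $j,j+1$. Both $L(r,r')$ and $rr'/L(r,r')=1/L(1/r',1/r)$ are strictly increasing in $r$, and $0<y_{(j)}<1$. A small change in $y_{(j)}$ therefore gives a point of $\mathcal U\cap\mathcal B$. This is the final contradiction. $\Box$

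**Proof of Lemma 4.** We use a discrete form of the energy argument of Nash (1958). Put $s=T-t$ and $d_z=D^*(t,z-1)-D^*(t,z)$. Then $d_z\ge0$, $d_z=0$ for $z\le0$, and $\sum_zd_z\le p_1$.

If $d_z>0$, let $\kappa_z$ be the average of $|R_q'|$ over $[D^*(t,z),D^*(t,z-1)]$. Otherwise put $\kappa_z=\kappa_{z-1}$, starting from $\kappa_z=q_1$ for $z\le0$. By convexity, $\kappa_z$ is nondecreasing in $z$ and lies in $[q_1,1]$. Equation (3) gives

$$\partial_sD^*(t,z)=\lambda\kappa_zd_z,\qquad \partial_sd_z=\lambda(\kappa_{z-1}d_{z-1}-\kappa_zd_z). \tag{21}$$

Let $Q=\sum_zd_z^2$ and $F=\sum_z(d_{z+1}-d_z)^2$. The sum of the absolute derivatives of the $d_z$ is bounded, so we may differentiate termwise for almost every $s$. Summation by parts gives

$$\partial_sQ=-\lambda\sum_z\kappa_z(d_{z+1}-d_z)^2-\lambda\sum_z(\kappa_z-\kappa_{z-1})d_z^2\le-\lambda q_1F.$$

We have $Q\le p_1\max_zd_z$. Telescoping and the Cauchy–Schwarz inequality give $\max_zd_z^2\le2\sqrt{QF}$. Thus $F\ge Q^3/(4p_1^4)$, and

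$$\partial_s(Q^{-2})\ge\frac{\lambda q_1}{2p_1^4}$$

as long as $Q>0$. Therefore $\max_zd_z\le\sqrt Q=O(s^{-1/4})$. The bound on the time derivative follows from (21). $\Box$
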